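# A Short Proof of Near-Optimal Planning with Multi-Step Transition Look-Ahead

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider discounted planning when the agent sees the outcomes of all action sequences of length $\ell$ before it acts. Pla et al. (2026b) proved that, for fixed $\ell$, a randomized polynomial-time algorithm finds a policy that is near-optimal at every state and every look-ahead window. Their analysis passes through the optimal values of two auxiliary MDPs. We prove the same theorem, for the same algorithm and with the same constants, without any auxiliary MDP. One induction compares each number the algorithm computes directly with the true optimal value. We also give a short proof of their NP-hardness theorem, and show that the number of sampled tables need only be logarithmic in the number of states.

## 1 Introduction

In reinforcement learning with transition look-ahead, the randomness of the next $\ell$ transitions is disclosed in advance. The agent then faces an ordinary Markov decision process (MDP) whose state includes the disclosed information. This MDP is exponentially large. The main theorem of Pla et al. (2026b, Theorem 2) says that it can still be solved approximately in polynomial time for fixed $\ell$. This note gives a simpler proof of that theorem.

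**Related work.** Pla et al. (2026a) proved that exact planning is polynomial for $\ell=1$ and NP-hard for $\ell\ge2$. Pla et al. (2026b) extended the hardness to every fixed rational discount factor and designed the algorithm studied here. We know of no other proof of its guarantee. Merlis (2026) and Lu et al. (2026) study policies that use look-ahead in blocks, which is a different objective.

Our tools are classical. The closest argument is the analysis of sparse sampling by Kearns et al. (2002). They apply concentration only to the true optimal value and pass the error up a sampled tree by the recursion $e\mapsto\gamma(e+\eta)$. We borrow this recursion. Rust (1997) already runs value iteration on one fixed sample and evaluates the result outside the sample. The bound on the loss of a greedy policy goes back at least to Singh and Yee (1994).

Our hardness reduction keeps the layout of Pla et al. (2026a,b), in which the agent first sees a menu of lotteries and later sees their outcomes. The lotteries are adapted from Eppstein and Lueker (2002) and from the Subset Product reduction of Agrawal et al. (2020).

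**Contribution.** Our main contribution is the proof of Theorem 2, given in full in Section 4.2. The original proof (Pla et al., 2026b, Appendix A.2) introduces an empirical MDP on all windows and a proxy MDP on sampled windows. It links their fixed points to the true value and to the algorithm through five lemmas: two perturbation bounds, a restriction identity, an extension identity and a stability bound for the extension. We observe that the offline and online phases together form one sequence of sampled Bellman updates, to which the sparse-sampling recursion applies directly. This removes both MDPs and replaces the five lemmas by one induction. The opening concentration bound and the closing greedy step are those of the original, and we reprove them.

We also reduce the sample size when there are few actions (Corollary 1) and reprove the hardness theorem (Theorem 1). The proof of Theorem 2 uses neither result.

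## 2 Setting and objectives

### 2.1 Markov decision processes

An MDP $\mathcal M=(\mathcal S,\mathcal A,P,r)$ has finite state and action sets, a transition kernel $P$ and rewards $r(s,a)\in[0,1]$. Rewards are discounted by $\gamma\in(0,1)$, so all values lie in $[0,V_{\max}]$, where $V_{\max}=1/(1-\gamma)$. We write $[N]=\{1,\dots,N\}$.

### 2.2 Transition look-ahead

#### 2.2.1 Look-ahead and state observability

A *table* is an element $\theta$ of $\Omega=\mathcal S^{\mathcal S\times\mathcal A}$. Let $L$ be the law of a table $\Theta$ with independent entries $\Theta(s,a)\sim P(\cdot\mid s,a)$. The environment draws $\Theta_0,\Theta_1,\dots$ independently from $L$ and moves by $S_{t+1}=\Theta_t(S_t,A_t)$. When it chooses $A_t$, the agent knows $S_t$ and the *window* $(\Theta_t,\dots,\Theta_{t+\ell-1})$.

Put $\mathcal Y=\mathcal S\times\Omega^{\ell-1}$. The augmented state space is $\mathcal X=\mathcal S\times\Omega^\ell=\mathcal Y\times\Omega$. For $x=(s,\theta_0,\dots,\theta_{\ell-1})\in\mathcal X$, write $r(x,a)=r(s,a)$ and
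$$x\cdot a=(\theta_0(s,a),\theta_1,\dots,\theta_{\ell-1})\in\mathcal Y .$$
Action $a$ takes $x$ to $(x\cdot a,\Theta)$, where $\Theta\sim L$ is a fresh table.

#### 2.2.2 Policies and value functions

Let $V^\star$ and $Q^\star$ be the optimal value and action-value functions of this finite MDP on $\mathcal X$. Let $V^\pi$ be the value of a policy $\pi:\mathcal X\to\mathcal A$. The Bellman equations (Puterman, 1994, Chapter 6) state that, for all $x$ and $a$,
$$Q^\star(x,a)=r(x,a)+\gamma\,\mathbb E\,V^\star(x\cdot a,\Theta),\qquad V^\star(x)=\max_a Q^\star(x,a),\tag{1}$$
$$V^\pi(x)=r(x,\pi(x))+\gamma\,\mathbb E\,V^\pi(x\cdot\pi(x),\Theta).\tag{2}$$
The expectations are over $\Theta\sim L$. The appendix uses two more standard facts from the same chapter: value iteration converges to $V^\star$, and one policy attains $V^\star$ at every $x$.

## 3 Hardness of exact planning

The following result explains why one settles for approximation.

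**Theorem 1** (Fixed-discount hardness; Pla et al., 2026b). *Let $\ell\ge2$ and a rational $\gamma\in(0,1)$ be fixed. It is NP-hard to decide, from $\mathcal M$, a state $s_0$ and a rational $\lambda$, whether some policy satisfies $\mathbb E_{C\sim L^{\otimes\ell}}V^\pi(s_0,C)\ge\lambda$.*

*Proof sketch.* At $s_0$ the agent sees a random menu of lotteries, which encodes a subset of a Subset Product instance. It may take a sure payment and stop, or continue and collect the best prize on the menu. Continuing is strictly better exactly when the subset is a solution. The optimal value is therefore an increasing affine function of the number of solutions. The agent makes this choice only once, so the waiting loop of the earlier reductions is not needed. Appendix A.1 gives the full proof. ∎

## 4 Near-optimal planning

### 4.1 Algorithm

We restate Algorithms 1 and 2 of Pla et al. (2026b), which have integer parameters $N$ and $K$.

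**Offline phase.** Draw a *dictionary* of $N$ independent tables $\Theta^1,\dots,\Theta^N\sim L$. Start from the array $V^0=0$ on $\mathcal S\times[N]^\ell$. For $k=0,\dots,K-1$, compute
$$V^{k+1}(u,i_0,\dots,i_{\ell-1})=\max_a\Big\{r(u,a)+\frac\gamma N\sum_{j=1}^N V^k\big(\Theta^{i_0}(u,a),i_1,\dots,i_{\ell-1},j\big)\Big\}.\tag{3}$$
Store the dictionary and $V^K$.

**Online phase.** The input is a query $(s,\theta_0,\dots,\theta_{\ell-1})\in\mathcal X$. Set $U_\ell=V^K$. For $m=\ell-1,\dots,0$, compute on $\mathcal S\times[N]^m$
$$U_m(u,i_0,\dots,i_{m-1})=\max_a\Big\{r(u,a)+\frac\gamma N\sum_{j=1}^N U_{m+1}\big(\theta_m(u,a),i_0,\dots,i_{m-1},j\big)\Big\}.\tag{4}$$
At $m=0$ only the entry $U_0(s)$ is needed. The policy $\pi$ plays the action that attains the maximum in this entry, with ties broken by a fixed rule.

### 4.2 Theoretical guarantees

**Theorem 2** (Near-optimal planning; Pla et al., 2026b). *Let $\ell\ge1$ and $\varepsilon,\delta\in(0,1)$, and set*
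$$N=\left\lceil\frac{8}{\varepsilon^2(1-\gamma)^4}\log\frac{2|\mathcal Y|}{\delta}\right\rceil,\qquad K=\left\lceil\frac1{1-\gamma}\log\frac4{\varepsilon(1-\gamma)}\right\rceil .$$
*With probability at least $1-\delta$, the policy $\pi$ of Section 4.1 satisfies*
$$V^\pi(x)\ge V^\star(x)-\varepsilon V_{\max}\qquad\text{for all }x\in\mathcal S\times\Omega^\ell .$$
*For fixed $\ell$, the offline phase and each online decision use time and memory polynomial in $|\mathcal S|$, $|\mathcal A|$, $\varepsilon^{-1}$, $\log(1/\delta)$ and $(1-\gamma)^{-1}$.*

Here $\log|\mathcal Y|=(1+(\ell-1)|\mathcal S||\mathcal A|)\log|\mathcal S|$, so these are exactly the original parameters. In particular, $N=\widetilde O\big(\frac{\ell|\mathcal S||\mathcal A|}{\varepsilon^2(1-\gamma)^4}\big)$ and $K=\widetilde O\big(\frac1{1-\gamma}\big)$.

*Proof.* **(i) The dictionary.** Let $\eta=(1-\gamma)\varepsilon/4$. For each $y\in\mathcal Y$, the variables $V^\star(y,\Theta^j)$ are i.i.d. in $[0,V_{\max}]$. By Hoeffding's inequality,
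$$\Big|\frac1N\sum_{j=1}^N V^\star(y,\Theta^j)-\mathbb E\,V^\star(y,\Theta)\Big|\le\eta\tag{5}$$
fails with probability at most $2e^{-2N\eta^2/V_{\max}^2}\le\delta/|\mathcal Y|$. So with probability at least $1-\delta$, (5) holds for every $y$. Fix such a dictionary. The rest of the argument is deterministic.

**(ii) The induction.** Fix any query $(s,\theta_0,\dots,\theta_{\ell-1})$. Number the arrays
$$V^0,\ \dots,\ V^K=U_\ell,\ U_{\ell-1},\ \dots,\ U_0$$
from $0$ to $K+\ell$, and label each entry by the augmented state it represents:
$$\begin{aligned}V^k(u,i_0,\dots,i_{\ell-1})&\quad\text{has label}\quad(u,\Theta^{i_0},\dots,\Theta^{i_{\ell-1}}),\\ U_m(u,i_0,\dots,i_{m-1})&\quad\text{has label}\quad(u,\theta_m,\dots,\theta_{\ell-1},\Theta^{i_0},\dots,\Theta^{i_{m-1}}).\end{aligned}$$
The two rules agree on $V^K=U_\ell$, and the label of $U_0(s)$ is the query. In terms of labels, (3) and (4) are the same update. An entry with label $x$ equals $\max_a q(a)$, where
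$$q(a)=r(x,a)+\frac\gamma N\sum_{j=1}^N v_{a,j}\tag{6}$$
and $v_{a,j}$ is an entry of the preceding array with label $(x\cdot a,\Theta^j)$.

We claim that every entry of array $k$ differs from $V^\star$ at its label by at most
$$e_k=\varepsilon/4+\gamma^kV_{\max}.$$
This holds for $k=0$ because $0\le V^\star\le V_{\max}$. Assume it for $k$, and take an entry of array $k+1$ with label $x$. Replacing each $v_{a,j}$ in (6) by $V^\star(x\cdot a,\Theta^j)$ changes $q(a)$ by at most $\gamma e_k$. Replacing the resulting average by $\mathbb E\,V^\star(x\cdot a,\Theta)$ changes it by at most $\gamma\eta$, by (5), and produces $Q^\star(x,a)$, by (1). Hence
$$|q(a)-Q^\star(x,a)|\le\gamma e_k+\eta=e_{k+1}\qquad\text{for every }a.\tag{7}$$
Maximizing $q(a)$ and $Q^\star(x,a)$ over $a$ proves the claim for $k+1$.

**(iii) The policy.** The choice of $K$ gives $\gamma^KV_{\max}\le e^{-(1-\gamma)K}V_{\max}\le\varepsilon/4$, so $e_{K+\ell}\le\varepsilon/2$. Apply (7) to the entry $U_0(s)$. It shows that, at the query $x$, the action $\pi(x)$ maximizes a function within $\varepsilon/2$ of $Q^\star(x,\cdot)$. Thus $V^\star(x)\le Q^\star(x,\pi(x))+\varepsilon$. The query was arbitrary, so (1) and (2) give, for every $x\in\mathcal X$,
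$$V^\star(x)-V^\pi(x)\le\varepsilon+\gamma\,\mathbb E\big[(V^\star-V^\pi)(x\cdot\pi(x),\Theta)\big].$$
Therefore $d=\max_x(V^\star-V^\pi)(x)$ satisfies $d\le\varepsilon+\gamma d$, that is, $d\le\varepsilon V_{\max}$.

**Cost.** As in the original, we count arithmetic operations. The dictionary takes $N|\mathcal S||\mathcal A|$ draws from $P$. Each array has at most $|\mathcal S|N^\ell$ entries. It is computed in $O(|\mathcal S||\mathcal A|N^\ell)$ operations by first averaging the preceding array over its last index. There are $K$ such rounds offline and $\ell$ per decision. The memory used is $O(N|\mathcal S||\mathcal A|+|\mathcal S|N^\ell)$. For fixed $\ell$, all these bounds are polynomial in the stated parameters. ∎

Many of the functions $V^\star(y,\cdot)$ in step (i) coincide. Counting each only once gives the following refinement, proved in Appendix A.2.

**Corollary 1** (Smaller dictionary). *Theorem 2 remains true if $|\mathcal Y|$ is replaced by $|\mathcal S|^{1+|\mathcal A|+\dots+|\mathcal A|^{\ell-1}}$ in the definition of $N$. For $\ell=2$, this gives $N=\widetilde O\big(\frac{|\mathcal A|}{\varepsilon^2(1-\gamma)^4}\big)$.*

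Appendix B treats noisy look-ahead.

## 5 Conclusion

The planner of Pla et al. (2026b) performs $K+\ell$ rounds of one sampled Bellman update. Each round shrinks the error relative to $V^\star$ by a factor $\gamma$ and adds at most $\eta$. This bound holds whether or not the window belongs to the dictionary, so unseen windows need no separate analysis. We have not revisited their regret bounds.

### AI use statement

This note, including its proofs, was written by an AI system.

## References

- S. Agrawal, J. Sethuraman and X. Zhang. On optimal ordering in the optimal stopping problem. *EC*, 2020. arXiv:1911.05096.
- D. Eppstein and G. S. Lueker. The minimum expectation selection problem. *Random Structures & Algorithms* 21, 2002. arXiv:cs/0110011.
- M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.
- M. Kearns, Y. Mansour and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49, 2002.
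- C. Lu, Z. Chen, T. Li, C. Wu and A. Wierman. Reinforcement learning with multi-step transition predictions: a Bellman theory. arXiv:2610.32887, 2026.
- N. Merlis. Reinforcement learning with multi-step lookahead information via adaptive batching. arXiv:2601.10418, 2026.
- C. Pla, H. Richard, M. Abeille, N. Merlis and V. Perchet. On the hardness of reinforcement learning with transition look-ahead. *AISTATS*, 2026a. arXiv:2510.19372.
- C. Pla, H. Richard, M. Abeille and V. Perchet. Near-optimal reinforcement learning with multi-step transition lookahead. arXiv:2609.11807, 2026b.
- M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.
- J. Rust. Using randomization to break the curse of dimensionality. *Econometrica* 65, 1997.
- S. P. Singh and R. C. Yee. An upper bound on the loss from approximate optimal-value functions. *Machine Learning* 16, 1994.
- L. G. Valiant. The complexity of computing the permanent. *Theoretical Computer Science* 8, 1979.

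## A Appendix

### A.1 Proof of Theorem 1

An instance of Subset Product consists of integers $z_1,\dots,z_n\ge2$ and $B\ge1$, with $n\ge1$. Let $\nu$ be the number of sets $I\subseteq[n]$ with $\prod_{j\in I}z_j=B$. Deciding whether $\nu\ge1$ is NP-complete (Garey and Johnson, 1979, problem SP14). Put
$$D=\prod_{j=1}^n z_j,\qquad F=D^2+B^2,\qquad w=\frac{D^2}F,\qquad T=1-\frac{2B+1/D}F .$$
Clearly $0<w<1$. Also $0<T<1$, because $FT=(B-1)^2+D^2-1-1/D$ and $D\ge2$.

**MDP construction.** The states are a chain $s_0,\dots,s_{\ell-1}$, lottery states $(j,b)\in[n]\times\{0,1\}$, three prize states $0,w,1$, and a sink. The actions are $\mathsf{stop}$, $\mathsf{go}$ and $\mathsf{pick}_1,\dots,\mathsf{pick}_n$.

| State | Action | Next state | Reward |
|---|---|---|---|
| $s_0$ | $\mathsf{stop}$ | sink | $\gamma^{\ell+1}T$ |
| $s_i$, $0\le i\le\ell-2$ | $\mathsf{go}$ | $s_{i+1}$ | $0$ |
| $s_{\ell-1}$ | $\mathsf{pick}_j$ | $(j,0)$ or $(j,1)$, uniformly | $0$ |
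| $(j,0)$ | $\mathsf{go}$ | prize $0$ with probability $z_j^{-2}$, otherwise prize $w$ | $0$ |
| $(j,1)$ | $\mathsf{go}$ | prize $0$ with probability $z_j^{-1}$, otherwise prize $1$ | $0$ |
| prize $p$ | $\mathsf{go}$ | sink | $p$ |

All other state–action pairs lead to the sink and pay nothing.

**The optimal value.** Define bits $b_j$ and prizes $R_j$ by
$$\Theta_{\ell-1}(s_{\ell-1},\mathsf{pick}_j)=(j,b_j),\qquad R_j=\Theta_\ell\big((j,b_j),\mathsf{go}\big).$$
The vector $b$ is uniform on $\{0,1\}^n$. The initial window $C=(\Theta_0,\dots,\Theta_{\ell-1})$ reveals $b$ and is independent of $\Theta_\ell$. An agent that follows the chain reaches $s_{\ell-1}$ at time $\ell-1$. Since $\ell\ge2$, it then sees both $\Theta_{\ell-1}$ and $\Theta_\ell$. Its best course is to pick the largest prize, which is paid at time $\ell+1$. Hence, almost surely,
$$V^\star(s_0,C)=\gamma^{\ell+1}\max\{T,\ \mathbb E[R\mid b]\},\qquad R=\max_jR_j .$$

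Let $Z=\prod_jz_j^{b_j}$. Given $b$, the prizes are independent, so $\mathbb P(R=0\mid b)=Z/D^2$ and $\mathbb P(R\le w\mid b)=1/Z$. Therefore
$$\mathbb E[R\mid b]=1-\frac{wZ}{D^2}-\frac{1-w}Z=1-\frac{Z+B^2/Z}F=T+\frac1F\Big(\frac1D-\frac{(Z-B)^2}Z\Big).$$
If $Z=B$, this equals $T+1/(DF)$. Otherwise it is at most $T$, because $(Z-B)^2\ge1$ and $Z\le D$. Averaging over $b$ gives
$$\mathbb E\,V^\star(s_0,C)=\gamma^{\ell+1}\Big(T+\frac{\nu}{2^nDF}\Big).\tag{8}$$

**Threshold and size.** Take $\lambda=\gamma^{\ell+1}\big(T+1/(2^nDF)\big)$. By (8), some policy reaches $\lambda$ if and only if $\nu\ge1$. The MDP has $2n+\ell+4$ states and $n+2$ actions, and all numbers involved are rationals computable in polynomial time. ∎

**Remark.** Computing the value (8) is in fact #P-hard. Given a bipartite graph, assign distinct primes to its vertices. For each edge $e$, let $z_e$ be the product of its two primes, and let $B$ be the product of all the primes. Then $\nu$ is the number of perfect matchings, which is #P-hard to compute (Valiant, 1979).

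### A.2 Proof of Corollary 1

For $z\in\mathcal S\times\Omega^h$, let $\tau(z)$ record the state reached by each action sequence of length $0,\dots,h$, starting from the state of $z$ and using its tables in order. This is the look-ahead tree of Pla et al. (2026a).

The pair $(\tau(x),a)$ determines $r(x,a)$ and $\tau(x\cdot a)$. The pair $(\tau(y),\theta)$ determines $\tau(y,\theta)$. So the Bellman update in (1) maps functions of $\tau(x)$ to functions of $\tau(x)$. As the limit of value iteration from zero, $V^\star$ is also a function of $\tau(x)$.

It follows that the function $V^\star(y,\cdot)$ depends only on $\tau(y)$. For $y\in\mathcal Y$, this tree takes at most $|\mathcal S|^{1+|\mathcal A|+\dots+|\mathcal A|^{\ell-1}}$ values. The union bound in step (i) therefore involves at most this many distinct events, and the rest of the proof is unchanged. ∎

## B Extension to noisy transition look-ahead

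In the noisy model of Pla et al. (2026b, Appendix C), the observed tables are i.i.d. from a law $\widetilde L$ that can be sampled. The next physical state is drawn from a known kernel $\widetilde P(\cdot\mid s,a,\theta_0(s,a))$, independently of the fresh table. Thus $x\cdot a$ becomes a random element of $\mathcal Y$, and their planner averages over it exactly in (3) and (4).

Step (i) holds for any law on $\Omega$, and so for $\widetilde L$. Equations (1), (2) and (6) each acquire an average over $x\cdot a$, which preserves every bound in steps (ii) and (iii). The running time grows by a factor $O(|\mathcal S|)$. This proves their noisy planning guarantee (their Theorem 4) with the same $N$ and $K$.
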